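# Higher-order Reductions with $n$ Non-submodular Terms and Polylogarithmically Many Variables per Term

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph cut methods minimize a higher-order binary energy by first reducing it to a quadratic one. Consider a polynomial in $n$ variables with $t$ terms of degree at most $d$, whose positive terms have total weight $W$. The reduction of Fix, Gruber, Boros and Zabih produces at most $n$ non-submodular terms, of total weight $O(dW)$, using $n+O(td)$ new variables. A reduction with $O(t\log d)$ new variables is also known, but its number of non-submodular terms grows with $t$. We obtain at most $n$ non-submodular terms with only $n+O(t(\log d/\log\log d)^4)$ new variables, at weight $O(Wd^2\log d)$. For every fixed $\eta>0$, we also obtain $n+O(td^{1/2+\eta})$ new variables while keeping all the other worst-case bounds of Fix et al., including the weight. Among reductions that treat terms separately and share only the complements of the original variables, our trade-off between variables and weight is optimal up to polylogarithmic factors. The improvements are asymptotic in $d$, and need no assumption on the hypergraph of terms.

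## 1 Introduction

The energy of a higher-order binary Markov Random Field (MRF) is a multilinear polynomial. To minimize it with graph cuts, one adds variables until the energy becomes quadratic. The number of new variables determines the size of the graph, while the number and weight of the non-submodular terms measure how far the result is from a min cut problem.

Two earlier reductions each do well on one of these counts. Fix, Gruber, Boros and Zabih [1] create at most $n$ non-submodular terms, however many terms the input has, but spend up to order $d$ variables on a term of degree $d$. Boros, Crama and Rodríguez-Heck [2] spend fewer than $\log d$ variables on each term, but every term brings its own non-submodular edges. To our knowledge, $n+O(td)$ has remained the best published general bound on the number of variables for a reduction with $O(n)$ non-submodular terms.

In this paper we keep the bound of $n$ non-submodular terms and replace the factor $d$ by a power of $\log d$. The main step is a min cut network of polylogarithmic size whose value follows a parabola exactly at $d$ consecutive integers. The results are summarized in figure 1.

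We review earlier reductions in section 2. The new reduction is presented in section 3 and analyzed in section 4. In section 5 we trade variables for weight. In particular, we improve the worst-case variable count of [1] with no asymptotic loss in its other three bounds. Section 6 shows that the trade-off is nearly optimal for reductions of this type.

| | New variables | Non-submodular terms | Submodular terms | Non-submodular weight |
|---|---|---|---|---|
| Ishikawa [3] | $O(td)$ | $O(nk)$ | $O(td^2)$ | $O(d^2W)$ |
| Boros et al. [2] | $O(t\log d)$ | $O(nk+t\log^2 d)$ | $O(td\log d)$ | $O(d^2W)$ |
| Fix et al. [1] | $n+O(td)$ | $n$ | $O(td^2)$ | $O(dW)$ |
| Theorem 4.1 | $n+O\big(t(\frac{\log d}{\log\log d})^4\big)$ | $n$ | $O(td^2)$ | $O(Wd^2\log d)$ |
| Theorem 5.3(a) | $n+O(td^{1/2+\eta})$ | $n$ | $O(td^2)$ | $O(dW)$ |

Fig. 1. Worst-case cost of reducing $t$ terms of degree at most $d$ on $n$ variables, each of which shares terms with at most $k$ others. $W$ is the sum of the positive coefficients of the nonlinear terms. The constants in the last row depend on $\eta$.

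## 2 Related Work

### 2.1 Graph cuts and QPBO

Write $\mathbb B=\{0,1\}$ and $\bar x=1-x$, and let $[\cdot]$ be the indicator of a statement. Logarithms are in base 2, and we take $d\ge4$ throughout. A *reduction* of $f:\mathbb B^n\to\mathbb R$ is a quadratic polynomial $g$ with $f(x)=\min_{y\in\mathbb B^m}g(x,y)$ for all $x$.

A quadratic term is *submodular* if its coefficient is negative, and *non-submodular* if it is positive. The *non-submodular weight* of $g$ is the sum of its positive quadratic coefficients. If this weight is zero then $g$ is a cut function, up to a constant, and can be minimized by max flow [4], [5]. Otherwise one typically uses roof duality, also called QPBO, which works with two oppositely oriented copies of each variable [6], [7].

### 2.2 Reduction techniques

#### 2.2.1 Negative terms

A negative term needs one new variable and no non-submodular terms [8], [9]:

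$$-x_1\cdots x_d=\min_{y\in\mathbb B}\ y\Big(d-1-\sum_i x_i\Big).\tag{1}$$

#### 2.2.2 Positive terms

Ishikawa [3] reduces $x_1\cdots x_d$ with $\lfloor(d-1)/2\rfloor$ new variables. Boros, Crama and Rodríguez-Heck [2] use $\lceil\log d\rceil-1$, and prove that this is the minimum. Their new variables are the binary digits of a number that is matched to $\sum_i x_i$ by a quadratic penalty, so every two of them are joined by a non-submodular edge. Ansótegui and Levy [10] note that, for clause gadgets, savings in variables come at the expense of the energy gap. Bounds in terms of $n$ alone, suited to dense polynomials, are given in [11].

#### 2.2.3 Splitting off a common variable

Fix et al. [1] reduce together all the positive terms that contain a given variable. We need only the quadratic case of their Theorem 3.1, whose use on quadratic functions is pointed out in [12]. For binary $x,z_1,z_2,\dots$ and $\gamma_j>0$,

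$$\sum_j\gamma_jxz_j=\min_{x'\in\mathbb B}\Big(\sum_j\gamma_j\Big)xx'+\sum_j\gamma_j(1-x')z_j,\tag{2}$$

and the minimum is attained at $x'=\bar x$. The right side has one non-submodular term, and the same non-submodular weight as the left.

For locally complete inputs, [1] also gives a bound of $n+O(t)$ variables. Local completeness forces $t=\Omega(2^d)$, and we do not improve that special case.

### 2.3 Borrowed tools

Our construction uses the unary encoding of integers from [13], the quadratic penalty on $\sum_i x_i$ from [2], and the doubling idea of roof duality. It also uses a shifting argument of the kind Chan applied to quadtrees [14], and, in section 5, a random construction standard for selective families [15]. Carstensen [16] showed that a parametric min cut can have superpolynomially many breakpoints. We need more control than this, since the value of the cut is prescribed at every integer in a range.

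## 3 Reducing Positive Terms with Submodular Networks

Call a reduction of $x_1\cdots x_d$ a *gadget* if each of its non-submodular terms contains some $x_i$. By (2), the non-submodular terms of any number of gadgets can be merged into one term per original variable. It therefore suffices to find a small gadget. We work with

$$u_i=\bar x_i,\qquad s=\sum_{i=1}^d u_i,\qquad\text{so that}\qquad x_1\cdots x_d=[s=0].$$

### 3.1 Networks

A *network* is a polynomial

$$\phi(u,y)=c(y)+\sum_{i=1}^d u_i\beta_i(y),$$

where $c$ is a submodular quadratic and each $\beta_i$ is affine, together with a list of constraints of the form $y_j\le y_l$. The binary variables $y_j$ are its *nodes*, and their number is its *size*. Its *value* $\phi^*(u)$ is the minimum over feasible $y$. Its *load* is the sum of the absolute values of all the coefficients of $\beta_1,\dots,\beta_d$, including constant terms. Nonnegative combinations of networks on disjoint nodes are networks.

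A constraint $y_j\le y_l$ can be replaced by the submodular penalty $My_j\bar y_l$, with $M>\max\phi-\min\phi$. So if $\varepsilon>0$ and

$$\varepsilon s^2+\phi^*(u)=[s=0]\quad\text{for all }u,\tag{3}$$

then substituting $u_i=1-x_i$ in $\varepsilon s^2+\phi$ gives a gadget. Its new variables are the nodes, and its non-submodular weight is at most $\varepsilon d^2$ plus the load.

To represent an integer in $\{0,\dots,A\}$, take nodes $z_1\ge\dots\ge z_A$. We call $a=\sum_jz_j$ a *rising* variable and $a'=A-\sum_jz_j$ a *falling* variable. Distinct variables always have disjoint nodes. We use three immediate facts.

- Any function of one such variable is affine in its nodes, on feasible points.
- The product of a rising and a falling variable is submodular.
- For rising $a$, falling $a'$ and an integer $v$, each of $[a\ge v]$ and $[a'\le v]$ is a node or a constant.

For example, let $A=\lceil\sqrt d\rceil$, with $a$ rising and $a'$ falling in $\{0,\dots,A-1\}$. Then $(s-1-Aa-a')^2$ is a gadget with $2A-2$ new variables. This does not extend directly to three digits, because two of them would have the same direction.

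We also need to take minima, which amounts to connecting flow networks in series.

**Lemma 3.1:** Given networks $\phi_1,\dots,\phi_N$, there is a network with value $\min_\nu\phi_\nu^*(u)$. Its size is $N-1$ plus the sum of their sizes, and its load is at most four times the sum of their loads.

*Proof:* Add nodes $z_2\ge\dots\ge z_N$, and put $z_1=1$ and $z_{N+1}=0$. Let $y^\nu$ be the nodes of $\phi_\nu$. Keep their constraints, and require each of them to lie between $z_{\nu+1}$ and $z_\nu$. Set

$$\phi=\sum_{\nu=1}^N\Big(\phi_\nu(u,y^\nu)-z_{\nu+1}\,\phi_\nu(u,\mathbf 1)-\bar z_\nu\,\phi_\nu(u,\mathbf 0)\Big).$$

This is a network with the stated size and load. Exactly one index $\mu$ has $z_\mu=1$ and $z_{\mu+1}=0$, and any index can be chosen as $\mu$. For $\nu<\mu$ we have $y^\nu=\mathbf 1$, and for $\nu>\mu$ we have $y^\nu=\mathbf 0$. Both vectors are feasible for $\phi_\nu$, and in both cases the summand vanishes. What remains is $\phi_\mu(u,y^\mu)$, subject only to its own constraints. □

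### 3.2 Counters with missing digits

Let $K\ge2$ be the least integer with $(8K^2)^K>d$, and put

$$b=8K^2,\qquad L=\lfloor\log_b d\rfloor .$$

Then $K=O(\log d/\log\log d)$ and $L\le K-1$. We write numbers in base $b$, but forbid the largest digits. Let

$$A_j=b-8K\quad(0\le j<L),\qquad A_L=\lfloor 2d/b^L\rfloor<2b.$$

Note that $\sum_jA_jb^j\le3d$. An integer is *admissible* if it equals $\sum_{j=0}^La_jb^j$ with integers $0\le a_j\le A_j$.

For each position $j$, take a rising variable $a_j$ and a falling variable $a'_j$, both in $\{0,\dots,A_j\}$. For real $\sigma$, define

$$E(\sigma)=\sigma^2-\sigma\sum_jb^j(a_j+a_j')+\frac12\sum_jb^{2j}\big(a_j^2+a_j'^{\,2}\big)+\sum_{i\ne j}b^{i+j}a_ia_j',\tag{4}$$

where the last sum is over ordered pairs. This is submodular in the nodes. When $a=a'$ it equals $(\sigma-\sum_ja_jb^j)^2$. The forbidden digits ensure that $E$ stays nonnegative when the two copies disagree.

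**Lemma 3.2:** We have $E(\sigma)=(\sigma-P)^2+e$, where $P=\frac12\sum_jb^j(a_j+a_j')$ and $e$ does not depend on $\sigma$. If $a=a'$ then $e=0$. Otherwise, if $J$ is the highest position with $a_J\ne a_J'$, then

$$e\ge\max\Big\{\frac14,\ \frac{b^{2J}}{2b}\Big\}.$$

*Proof:* Write $b^ja_j=\mu_j+\delta_j$ and $b^ja_j'=\mu_j-\delta_j$. The products $\mu_i\delta_j$ cancel in (4), which gives the decomposition with

$$e=2\sum_j\delta_j^2-\Big(\sum_j\delta_j\Big)^2.$$

If $a=a'$ this is 0, and if $J=0$ it is $\delta_0^2\ge1/4$. Suppose $J\ge1$, and put

$$\xi_0=|a_J-a_J'|,\qquad \xi_1=\frac{|a_{J-1}-a_{J-1}'|}{b},\qquad \xi_2=\sum_{j\le J-2}\frac{|a_j-a_j'|}{b^{J-j}}.$$

Then $\xi_0\ge1$, $\xi_1\le1-1/K$ and $\xi_2\le1/b$. Hence $\tau=\xi_0-\xi_1$ is at least $1/K$, and $\xi_0+\xi_1\le\tau+2$. It follows that

$$\frac{4e}{b^{2J}}\ \ge\ 2\xi_0^2+2\xi_1^2-(\xi_0+\xi_1+\xi_2)^2\ =\ \tau^2-2\xi_2(\xi_0+\xi_1)-\xi_2^2\ \ge\ \tau^2-\frac{2\tau}b-\frac4b-\frac1{b^2}.$$

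Since $b=8K^2$ and $K\ge2$, we have $1/b\le\tau^2/8$ and $1/b\le\tau/16$. The three subtracted terms are therefore at most $\tau^2/8$, $\tau^2/2$ and $\tau^2/256$. So the right side is at least $\tau^2/4\ge2/b$. Thus $e\ge b^{2J}/(2b)$, which also exceeds $1/4$. □

A single counter has minimum zero only at admissible integers. We cover the rest with the $K$ shifts

$$\theta_\nu=8K\nu\sum_{j<L}b^j,\qquad\nu=0,\dots,K-1.$$

Each digit $8K\nu$ is less than $b$, so $\theta_\nu<b^L\le d$.

**Lemma 3.3:** For every $s\in\{0,\dots,d\}$, some $s+\theta_\nu$ is admissible.

*Proof:* Since $s+\theta_\nu\le2d$, position $L$ is always within range. Fix $j<L$, and let $s_j$ be digit $j$ of $s$. Digit $j$ of $s+\theta_\nu$ is congruent to $s_j+8K\nu+\gamma$ modulo $b$, where the carry $\gamma$ is 0 or 1. If this digit exceeds $b-8K$, then

$$(s_j+8K\nu)\bmod b\ \in\ \{b-8K,\dots,b-1\}.$$

As $b=8K\cdot K$, this holds for exactly one $\nu$. So the $L\le K-1$ positions rule out at most $K-1$ shifts. □

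### 3.3 Following the parabola

By Lemmas 3.1–3.3, the minimum of $K$ shifted counters gives a network of value $-s^2$ for all $s$. For (3) we must also raise the value at $s=0$. The next theorem does so with a parameter $R$, which will be needed in section 5.

**Theorem 3.4:** Let $R=b^\ell$ with $0\le\ell\le L$. There is a network $\psi_R$ of size $O(K^4)$ and load $O(Kd^2)$ such that

1. $s^2+\psi_R^*(u)\ge0$ for all $u$;
2. $s^2+\psi_R^*(u)=0$ whenever $s\ge2R-1$;
3. $\psi_R^*(\mathbf 0)\ge\max\{1/4,\ R^2/(2b)\}$.

*Proof:* We build one network for each shift $\theta$, on its own counter $(a,a')$. Let $T=\lceil\theta/R\rceil$, and write $TR=\sum_{j=\ell}^L\tau_jb^j$ with nonnegative integer digits and $\tau_j<b$ for $j<L$. Put

$$V=\sum_{j=\ell}^La_jb^{j-\ell},\qquad \rho=1-\sum_{j=\ell}^L[a_j>\tau_j]\prod_{i=j+1}^L[a_i\ge\tau_i]\,[a_i'\le\tau_i].$$

We always have $\rho\ge-L$. Suppose $a_i=a_i'$ for all $i>\ell$. Then the $j$-th summand is 1 exactly when $j$ is the highest position where $a$ and $\tau$ differ, and $a_j>\tau_j$. In that case, therefore, $\rho=[V\le T]$. Define

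$$F_\theta=E(s+\theta)+R^2\rho.$$

Each summand of $\rho$ is a constant or a product of nodes. The negative of such a product is the minimum of $-v$ over one new node $v$, constrained to be at most every factor. With these extra nodes, $F_\theta-s^2$ is a network of size $2\sum_jA_j+O(L)=O(K^3)$.

The coefficient of each $u_i$ in this network is $2\theta-\sum_jb^j(a_j+a_j')$. Expanded in the nodes, its coefficients have absolute values summing to at most $2d+9d$. So the load is at most $11d^2$. Let $\psi_R$ be the minimum of these $K$ networks, formed by Lemma 3.1. It has the stated size and load.

For claims 1 and 3, we bound $F_\theta$ from below at an arbitrary $(a,a')$, using Lemma 3.2.

*Case 1: the copies disagree at a position above $\ell$.* Then $e\ge R^2b/2$, so $F_\theta\ge R^2(b/2-L)\ge R^2$.

*Case 2: their highest disagreement is at position $\ell$.* Then $\rho\ge0$, so $F_\theta\ge e\ge\max\{1/4,R^2/(2b)\}$.

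*Case 3: they agree at all positions $j\ge\ell$.* Then $F_\theta\ge(s+\theta-P)^2+R^2[V\le T]\ge0$. If $V\le T$, this is at least $R^2$. If $V>T$, then $P\ge VR\ge\theta+R$, so it is at least $R^2$ when $s=0$.

For claim 2, use Lemma 3.3 to choose $\theta$ with $s+\theta$ admissible, and set both $a$ and $a'$ to its digits. Then $E(s+\theta)=0$. Moreover,

$$(T+1)R\le\theta+2R-1\le s+\theta,$$

so $V=\lfloor(s+\theta)/R\rfloor>T$. Hence $\rho=0$ and $F_\theta=0$. □

**Corollary 3.5:** There is an explicit gadget with $O((\log d/\log\log d)^4)$ new variables and non-submodular weight $O(d^2\log d)$.

*Proof:* Let $\phi$ be the minimum of $4\psi_1$ and the constant network 1. At $s=0$ its value is 1, by claim 3. For $s\ge1$, claim 2 gives $4s^2+\phi^*(u)=\min\{0,4s^2+1\}=0$. So (3) holds with $\varepsilon=4$. □

### 3.4 Our method

Fix a gadget for degree $d$. It also serves for lower degrees, by setting the unused $x_i$ to 1. We reduce a multilinear polynomial in three steps.

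**Step 1.** Reduce each negative term of degree at least 3 by (1).

**Step 2.** Replace each positive term of degree at least 3 by a copy of the gadget, on fresh variables, multiplied by the coefficient of the term.

**Step 3.** Every non-submodular term now contains an original variable. Assign each such term to one original variable that it contains. For each $i$, apply (2) once to all the terms assigned to $x_i$.

## 4 Worst Case Performance

Suppose the gadget has $m$ new variables and non-submodular weight $\omega$. Steps 1 and 2 add at most $t(m+1)$ variables. They leave $O(t(d+m)^2)$ quadratic terms, and non-submodular weight at most $(\omega+1)W$.

Step 3 adds at most $n$ variables $x_i'$. It replaces each non-submodular term by one submodular term and a linear term, and its only non-submodular terms are the products $x_ix_i'$. Their total weight is the same as before. Each step preserves the function obtained by minimizing over the new variables.

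All our gadgets have $m=O(d)$, so the number of submodular terms is $O(td^2)$. With Corollary 3.5, this proves our main result.

**Theorem 4.1:** Let $f$ be a multilinear polynomial in $n$ binary variables with $t$ terms of degree at most $d$, whose positive nonlinear terms have total weight $W$. Then $f$ has an explicit reduction with at most $n$ non-submodular terms and

$$n+O\Big(t\Big(\frac{\log d}{\log\log d}\Big)^4\Big)$$

new variables. It has $O(td^2)$ submodular terms and non-submodular weight $O(Wd^2\log d)$.

Every gadget needs at least $\lceil\log d\rceil-1$ new variables [2], and we do not know whether $O(\log d)$ is attainable. Our constants are large, since the gadget has about $16K^4$ nodes. It offers no gain for the small cliques of typical vision problems, and we make no claim about the empirical behavior of QPBO on it.

## 5 Trading Variables for Weight

The weight in Theorem 4.1 is larger than that of [1]. The reason is that the parabola must separate $s=0$ from $s=1$, which requires $\varepsilon=\Omega(1)$ in (3). If a second network takes care of the inputs with $1\le s\le r$, then the parabola can be flattened by a factor of about $r^2$.

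**Lemma 5.1:** For integers $D\ge1$ and $1\le r\le d$, there is a network $\chi$ of size $O(D^2rd^{3/D})$ and load $O(D^2d)$ such that $\chi^*\ge0$, $\chi^*(\mathbf 0)=1$, and $\chi^*(u)=0$ whenever $1\le s\le r$.

*Proof:* Let $Q=\lceil4r(3d)^{2/D}\rceil$. Choose $D$ independent, uniformly random maps from $\{1,\dots,d\}$ to $\{1,\dots,Q\}$, and call their fibers *tests*. We claim that, with probability at least $5/6$, every nonempty set $U$ of at most $r$ indices meets some test in exactly one index.

This is clear for $|U|=1$, so let $|U|=v\ge2$. If a map has no fiber that meets $U$ exactly once, then at least $v/2$ elements of $U$ repeat the image of an earlier element. Each does so with conditional probability at most $r/Q$, so this event has probability at most $2^v(r/Q)^{v/2}$. The probability that it occurs for all $D$ maps is at most $(4r/Q)^{vD/2}\le(3d)^{-v}$. Summing over $U$ gives at most $\sum_{v\ge2}3^{-v}=1/6$. Fix maps with the claimed property.

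Let $A=\lfloor d^{1/D}\rfloor$, and give the indices distinct labels $\lambda(i)\in\{0,\dots,A\}^D$. For each test $S$, take fresh rising variables $a_1,\dots,a_D$ in $\{0,\dots,A\}$ and define

$$\chi_S=1+\sum_{i\in S}u_i\Big(D-1-\sum_{j=1}^D[a_j=\lambda_j(i)]\Big).$$

The coefficient of $u_i$ is $-1$ if $a=\lambda(i)$, and is nonnegative otherwise. Hence $\chi_S^*\ge0$ and $\chi_S^*(\mathbf 0)=1$. Also $\chi_S^*(u)=0$ if exactly one $i\in S$ has $u_i=1$.

The network $\chi_S$ has size $DA$ and load at most $3D|S|$. There are at most $DQ=O(Drd^{2/D})$ tests, and their cardinalities sum to $Dd$. Take $\chi$ to be the minimum of the $\chi_S$, by Lemma 3.1. □

**Theorem 5.2:** For integers $D\ge1$ and $1\le r\le d$, there is a gadget with $O(K^4+D^2rd^{3/D})$ new variables and non-submodular weight $O(D^2d+K^7d^2/r^2)$.

*Proof:* Let $R$ be the largest power of $b$ with $2R-1\le r$. Then $r/(2b)<R\le b^L$. Put $\varepsilon=2b/R^2$, so that $\varepsilon=O(K^6/r^2)$.

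Let $p$ be a rising variable in $\{0,\dots,r\}$, and let $\phi$ be the minimum of the two networks $\varepsilon\psi_R$ and $\varepsilon(p^2-2ps)+\chi$. Then

$$\varepsilon s^2+\phi^*(u)=\min\Big\{\varepsilon\big(s^2+\psi_R^*(u)\big),\ \ \varepsilon\min_p(s-p)^2+\chi^*(u)\Big\}.$$

Both entries are nonnegative. At $s=0$, the first is at least 1 and the second equals 1. The second vanishes for $1\le s\le r$, and the first vanishes for $s>r$. Hence (3) holds.

The size of $\phi$ is $O(K^4+r+D^2rd^{3/D})$, and its load is $O(\varepsilon Kd^2+\varepsilon rd+D^2d)$. This gives the stated bounds. □

**Theorem 5.3:** Let $f$ be as in Theorem 4.1. Each of the following is attained by a reduction of $f$ with at most $n$ non-submodular terms and $O(td^2)$ submodular terms.

(a) For any fixed $\eta>0$: $n+O(td^{1/2+\eta})$ new variables and non-submodular weight $O(dW)$, with constants depending on $\eta$.

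(b) For any integer $1\le r\le\sqrt d$: $n+O\big(t(r+\log^2d)\log^2d\big)$ new variables and non-submodular weight $O\big(W(d/r)^2\log^7d\big)$.

*Proof:* For (a) we may assume $\eta\le1/2$. Apply Theorem 5.2 with $D=\lceil4/\eta\rceil$ and $r=\min\{d,\lceil K^4\sqrt d\rceil\}$. The gadget has $O(K^4d^{1/2+3\eta/4})=O(d^{1/2+\eta})$ new variables and weight $O(d+K^7)=O(d)$.

For (b) take $D=\lceil\log d\rceil$, so that $d^{3/D}\le8$, and use $K=O(\log d)$ and $d\le(d/r)^2$.

In both cases the gadget has $O(d)$ new variables, and the analysis of section 4 applies. □

The only non-explicit ingredient of these reductions is the choice of maps in Lemma 5.1. It depends only on $d$, $r$ and $D$, and not otherwise on $f$.

## 6 Limits of the Trade-off

Applied to a single positive term, both our method and that of [1] use variables $x_i'$ that may be set to $\bar x_i$ and shared with other terms, together with some variables private to the term. The next bound covers every reduction of this form. It places no restriction on the number or location of the non-submodular terms.

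**Theorem 6.1:** Let $g(x,x',y)\ge0$ be a quadratic polynomial in $x,x'\in\mathbb B^d$ and $y\in\mathbb B^m$, with non-submodular weight $\omega$. Suppose that $\min_yg(x,\bar x,y)=x_1\cdots x_d$ for all $x$. Then

$$(\omega+1)(m+1)^2=\Omega\big(d^2/\log^2d\big).$$

*Proof:* We may assume $m\le d$ and $\omega\le d^2$. Write $g=g_-+g_+$, where $g_+$ is the sum of the non-submodular terms. Then $0\le g_+\le\omega$, and $g_-$ is submodular with $g_-\ge-\omega$.

*Bounding the coefficients.* Represent $g_-$ as a cut function and pass to the residual capacities of a maximum flow [4], [5]. This writes $g_-$ as its minimum plus a nonnegative combination of terms of the forms $z_i$, $\bar z_i$ and $z_i\bar z_j$, where $z=(x,x',y)$. Lower every coefficient of this combination that exceeds $\omega+1$ to $\omega+1$.

At a point where a lowered term is nonzero, the new $g$ is at least 1. At all other points it is unchanged. So the new $g$ lies between $\min\{g,1\}$ and $g$, and still satisfies the pointwise hypotheses. The new $g_-$ is still submodular and at least $-\omega$, and $g_+$ is unchanged. Its quadratic coefficients are now $O(d^2)$ and its linear coefficients are $O(d^3)$.

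*Bounding the couplings between literals.* Given $x$, let $z=(x,\bar x,y)$ and $\tilde z=(\bar x,x,\tilde y)$, with $y$ and $\tilde y$ optimal. Then

$$g_-(z)+g_-(\tilde z)-g_-(z\wedge\tilde z)-g_-(z\vee\tilde z)\le2+2\omega.$$

A quadratic term of $g_-$ with coefficient $-\gamma$ contributes $\gamma$ to the left side if one of its variables is 1 only in $z$ and the other is 1 only in $\tilde z$. Otherwise it contributes 0.

For a term joining $x_i$ or $x_i'$ to $x_j$ or $x_j'$, with $i\ne j$, the first case occurs for exactly half of all $x$. So the absolute values of the coefficients of these terms in $g_-$ sum to at most $4(\omega+1)$. Substituting $x=\bar u$ and $x'=u$ in $g$ therefore gives

$$G(u,y)=\sum_{i<j}q_{ij}u_iu_j+\sum_iu_i\beta_i(y)+c(y),\qquad\sum_{i<j}|q_{ij}|\le5(\omega+1),$$

where each $\beta_i$ is affine, with $m+1$ coefficients of magnitude $O(d^3)$. For a set $U$ of indices, write $q(U)$ for the first sum at $u=\mathbf 1_U$, and $\beta_U=\sum_{i\in U}\beta_i$.

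*Finding two similar sets.* Let $N=\lceil C(m+1)\log d\rceil$, for a large absolute constant $C$. If $N>d$ we are done. Otherwise, by averaging, some set $S$ of $N$ indices has

$$\mu:=\sum_{i<j,\ i,j\in S}|q_{ij}|\le5(\omega+1)N^2/d^2.$$

For $U\subseteq S$, the coefficient vectors of the $\beta_U$ lie in a cube of side $O(d^4)$ in $\mathbb R^{m+1}$. Cut this cube into cells of side $1/(4(m+1))$. There are $d^{O(m+1)}<2^N$ cells, so two distinct subsets fall in the same cell. After removing their common part, we have disjoint $U,U'\subseteq S$, with $U\ne\emptyset$, such that $|\beta_U(y)-\beta_{U'}(y)|\le1/4$ for all $y$.

Choose $y$ with $G(\mathbf 1_U,y)=0$, so that $\beta_U(y)=-c(y)-q(U)$. We also have $c(y)=G(\mathbf 0,y)\ge1$. Hence

$$0\le G(\mathbf 1_{U\cup U'},y)\le q(U\cup U')-2q(U)-c(y)+\tfrac14\le\mu-\tfrac34 .$$

Thus $5(\omega+1)N^2\ge\frac34d^2$, as required. □

In this model, weight $O(d)$ requires $\Omega(\sqrt d/\log d)$ private variables per term, so the exponent $1/2$ in Theorem 5.3(a) cannot be lowered. Polylogarithmically many private variables require weight $d^2/\log^{O(1)}d$, as in Theorem 4.1. Between these extremes, Theorem 5.3(b) matches the bound up to polylogarithmic factors. Theorem 6.1 does not apply to reductions that share other variables between terms.
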